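# The Minimax Price of Covariate Mismatch in RCT-Based CATE Estimation with Lipschitz Shifts and Independent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial that borrows from an observational study often lacks a block $V$ of covariates recorded in that study. Pal, Huling and Asiaee (2026) impute this block. Their risk bound for the conditional average treatment effect contains a non-vanishing term $L^2r^2$, where $L$ is a Lipschitz constant and $r^2$ is the imputation risk. We determine how far this can be improved when covariates are bounded, the conditional law of $V$ is transportable, outcomes are Lipschitz in $V$, the outcome shift is a bounded Lipschitz function of $q\ge4$ covariates including $V$, and the noise is independent of the covariates with variance at most $\sigma^2$. For $L=1$, an unlimited observational study and a balanced trial of size $4n$, the minimax squared error has order

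$$\Big\{\frac{\sigma(\sigma+r)}{n}\Big\}^{2/(q+2)}+\Big(\frac rn\Big)^{2/(q+1)}+n^{-2/q},$$

uniformly over $\sigma,r\in[0,1]$. Missing $V$ can raise the outcome variance to order $\sigma^2+r^2$, yet the rate depends on $\sigma(\sigma+r)$. For $\sigma>0$ and large $n$, the worst-case cost in sample size is therefore only the square root of the variance inflation factor. Estimators that are affine in the trial outcomes pay the full factor, as does every estimator if the noise law may depend on the covariates.

## 1 Introduction

Randomized controlled trials (RCTs) are seldom large enough to estimate a conditional average treatment effect (CATE) precisely. One remedy is to fit outcome models in a large observational study (OS) and use the trial to learn the shift between the two sources (Asiaee et al., 2023). This becomes harder under *covariate mismatch*, where the trial records $(U,Z)$ and the OS records $(Z,V)$.

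For this setting, Pal, Huling and Asiaee (2026) propose MR-OSCAR, which predicts $V$ from $Z$ and then calibrates on the trial. Their Theorem 2 bounds its risk by approximation and complexity terms plus $L^2r^2$. The embedding method of Asiaee and Pal (2026) has an analogous alignment term. Neither term decreases with the size of the trial. Chang, Russo and Paul (2024) give minimax results under feature mismatch for outcomes that are linear in the covariates. Kwon and Ham (2026) avoid plug-in imputation by averaging a source prediction over the missing features, and then fit the remainder by least squares.

Averaging in this way treats the unpredictable part of $V$ as extra noise. The outcome variance can then rise from $\sigma^2$ to order $\sigma^2+L^2r^2$. One would expect a trial without $V$ to need $1+L^2r^2/\sigma^2$ times as many participants as a trial that measures it.

We show that this expectation is wrong for Lipschitz shifts in $q\ge 4$ variables with independent noise. In large trials with an unlimited OS, the minimax multiplier has order $1+Lr/\sigma$. Because the outcome is Lipschitz in $V$, the missing block can blur the outcome over a wide range only by taking many well-separated values. When it does so, it also averages the unknown shift over those values, which leaves less to estimate. Our upper bound exploits this trade-off for every conditional law of $V$, without knowledge of the noise law. Our lower bound matches it up to constants.

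With the conditional law of $V$ known, the problem is one of prediction under Berkson error. In the measurement-error literature it is known that averaging over an error distribution can speed up convergence (Delaigle, Hall and Müller, 2007; Carroll, Delaigle and Hall, 2009). It is also known that features of the response beyond its mean are informative (Wang, 2004; Schennach, 2013). To our knowledge, the minimax rate over all conditional laws and the effective variance $\sigma(\sigma+Lr)$ are new. The proof uses classical tools: pairwise tests (Birgé, 1983), the Hardy–Littlewood maximal function and a Calderón–Zygmund stopping rule (Stein, 1970).

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplement.

## 2 Methods for borrowing under covariate mismatch

### 2.1 Setup and assumptions

Let $X=(U,Z,V)\in[0,1]^p$, with $Z$ and $V$ nonempty. The trial ($S=r$) records $X^r=(U,Z)$, a treatment $A\in\{-1,1\}$ and $Y=Y(A)$. The OS ($S=o$) records $(Z,V,A,Y)$. Its outcome regressions $\mu^o_a(z,v)$ may be confounded. Expectations refer to the trial population. The target and the loss are

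$$\tau^r(x)=\mathbb E\{Y(1)-Y(-1)\mid X^r=x\},\qquad \Delta_2^2(\hat\tau,\tau^r)=\int(\hat\tau-\tau^r)^2\,dP_{X^r}.$$

Fix a subvector $W$ of $X$ that contains $V$ and has dimension $q\ge4$. Taking $W=X$ allows a shift in all covariates. Fix $L>0$, $0\le\sigma\le L$ and $0\le r\le1$.

**Assumption 1 (Balanced RCT).** Each arm contains $2n$ units. Units are i.i.d., and assignment is independent of covariates and potential outcomes.

**Assumption 2 (Transportability and imputation risk).** We have $P(V\mid U,Z,S=r)=P(V\mid Z,S=o)$ and $\mathbb E\|V-\mathbb E(V\mid Z)\|^2\le r^2$.

**Assumption 3 (Lipschitz shift).** In the trial,
$$Y(a)=\mu_a^o(Z,V)+\delta_a(W)+\xi_a .$$
The function $\mu^o_a$ is bounded, measurable and $L$-Lipschitz in $v$. The shift $\delta_a$ lies in the class $\mathcal D$ of $L$-Lipschitz maps from $[0,1]^q$ to $[-L,L]$.

**Assumption 4 (Independent noise).** Each $\xi_a$ is independent of $X$, with mean zero and variance at most $\sigma^2$.

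Assumptions 1–3 specialize Assumptions 1–4 of Pal et al. (2026), who leave the shift class unspecified. Our Assumption 4 is additional, although their simulations satisfy it.

Let $R_n(\sigma,r)$ be the minimax value of $\mathbb E\Delta_2^2(\hat\tau,\tau^r)$ under Assumptions 1–4 when the estimator is given $P(V\mid Z)$ and $\mu^o_{\pm1}$. This represents an unlimited OS. The constants $c,C$, and those hidden in $\asymp$, depend only on $q$.

### 2.2 Proposed method

The estimator first locates the regions where the law of $Y$ given $X^r$ is concentrated. It then splits $Y$ into layers according to that concentration and fits each layer separately. Concentrated layers have little noise, and diffuse layers can be fitted from a small class.

**Inputs and notation.** We treat one arm, drop the subscript $a$, and rescale outcomes so that $L=1$. The OS supplies a law $\hat P(\cdot\mid z)$ for $V$ on its unit cube, and a bounded measurable function $\hat\mu^o$ that is $L$-Lipschitz in $v$. Both are regarded as fixed. Write $x$ for a value of $X^r$, and $K(x,\cdot)$ for the law of $W$ induced by $\hat P$. Put

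$$m(x,w)=\hat\mu^o(z,v),\qquad f_g(x,w)=m(x,w)+g(w),\qquad Kf_g(x)=\int f_g(x,w)K(x,dw),$$

where $z$ is read from $x$ and $v$ from $w$. Define $h>0$, $b$ and $\rho$ by

$$nh^{q+2}=b\rho,\qquad b=\sigma+h,\qquad \rho=b+r. \tag{1}$$

The solution is unique and satisfies $n^{-1/q}\le h\le2$.

For $t\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_t$ be the partition of $[0,1]^q$ into dyadic cells of side $t$. Let $\mathcal T$ be the set of these $t$ with $t\ge b/4$. Then $1\in\mathcal T$ and $\min\mathcal T<b/2$.

Let $\mathcal G\supset\mathcal D$ be the class of 1-Lipschitz functions bounded by 4. For $g\in\mathcal G$ and a cell $Q\in\mathcal Q_t$ with center $w_Q$, define a *label* and a *location* by
$$g[Q]=t\lfloor g(w_Q)/t\rfloor,\qquad y_g(x,Q)=m(x,w_Q)+g[Q].$$
With $\kappa=\sqrt q+1$,

$$|f_g(x,w)-y_g(x,Q)|\le\kappa t\qquad\text{for } w\in Q. \tag{2}$$

Set $C_1=16(\kappa+7)$ and $C_2=6(\kappa+3)C_1$. Stage 1 uses $n$ units of the arm, and Stages 2 and 3 use the other $n$. We write $P_n$ for the average over the half in use and $P$ for the population mean.

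**Stage 1: a pilot shift.** For $t\in\mathcal T$ and $\delta\in\mathcal D$, let

$$M^t_\delta(x,y)=\sup_{u\ge t}\frac1u\sum_{Q\in\mathcal Q_t}K(x,Q)\,\mathbf 1\{|y_\delta(x,Q)-y|\le u\}.$$

Call $Q\in\mathcal Q_t$ *exposed* at $x$ for the pair $(\delta,\delta')$ if
$$K(x,Q)>C_1\,t\,M^t_\delta\big(x,y_{\delta'}(x,Q)\big).$$
In words, $\delta'$ places the mass of $Q$ where $\delta$ predicts much less. Let $e^t_{\delta,\delta'}(x)$ be the total $K(x,\cdot)$-mass of the exposed cells. Let $I^t_{\delta,\delta'}(x,y)$ indicate that $|y-y_{\delta'}(x,Q)|\le(\kappa+9)t$ for some exposed $Q$. The pilot $\tilde\delta\in\mathcal D$ minimizes

$$\Gamma(\delta)=\sum_{t\in\mathcal T}t^2\max_{\delta'\in\mathcal D}\Big(P_nI^t_{\delta,\delta'}-\tfrac14P_ne^t_{\delta,\delta'}\Big)_+ .$$

**Stage 2: layered regression.** Let $\nu_\delta(x,\cdot)$ be the law of $f_\delta(x,w)$ under $w\sim K(x,\cdot)$. Define the maximal function

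$$M(x,y)=\sup_{u\ge b}\frac{\nu_{\tilde\delta}(x,[y-u,y+u])}{u}\le\frac1b .$$

Let $s$ range over $b,2b,4b,\dots,\bar s$, where $\bar s$ is the first of these numbers that is at least $\rho$. Put
$$B_s(x)=\{y:1/s<M(x,y)\le2/s\}\quad(s<\bar s),\qquad B_{\bar s}(x)=\{y:M(x,y)\le2/\bar s\}.$$
These sets partition $\mathbb R$. The layers are

$$\psi_s(x,y)=\int_0^y\mathbf 1\{u\in B_s(x)\}\,du,\qquad\text{so that}\quad\sum_s\psi_s(x,y)=y. \tag{3}$$

Fix $s$. Put $h_s=(bs/n)^{1/(q+2)}$, and let $t_s$ be the dyadic number in $(h_s/16,h_s/8]$. By (1), $n^{-1/q}\le h_s\le2h$, so $t_s\le\min(b/4,1/2)$.

For $k\in\mathbb Z$, call a cell $Q$ of side $t\in\mathcal T$ *$k$-heavy* at $x$ if
$$K(x,Q)>C_2(t+|k|b)/s.$$
Starting from the unit cube, subdivide each cell until it is $k$-heavy or has side $t_s$. This gives a partition $\Pi_k(x)$. Define

$$F_{k,g}(x)=\sum_{Q\in\Pi_k(x)}K(x,Q)\,\psi_s\big(x,kb+y_g(x,Q)\big),\qquad g\in\mathcal G .$$

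For each $k$ there are finitely many such functions. Let $\mathcal F_s$ consist of their mixtures $\int F_{k,g}\,d\pi(k,g)$, where $\pi$ is a probability measure with $\int k^2d\pi\le4$. Mixing accounts for the unknown noise law. Choose $\hat F_s\in\mathcal F_s$ to minimize $P_n(\psi_s-F)^2$ to within $h_s^2$.

**Stage 3: projection.** Let $\hat\delta$ minimize $P_n(\sum_s\hat F_s-Kf_\delta)^2$ over $\mathcal D$. The estimate of the arm mean is $Kf_{\hat\delta}$. The CATE estimator $\hat\tau$ is the difference between the two arm estimates.

## 3 Theory

### 3.1 The minimax rate

Define
$$\phi_n(\sigma,r)=\Big\{\frac{\sigma(\sigma+r)}{n}\Big\}^{2/(q+2)}+\Big(\frac rn\Big)^{2/(q+1)}+n^{-2/q}.$$
Since $b\rho\asymp\sigma(\sigma+r)+hr+h^2$, equation (1) gives $h^2\asymp\phi_n(\sigma,r)$.

**Theorem 1 (Minimax risk).** *Under Assumptions 1–4 with $q\ge4$, for all $n\ge1$, $0\le\sigma\le L$ and $0\le r\le1$,*
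$$R_n(\sigma,r)\asymp L^2\phi_n(\sigma/L,r).$$
*The lower bound holds even if the estimator also knows the OS distribution, the trial covariate law and the noise laws.*

At $r=0$ this is the usual rate for Lipschitz regression (Stone, 1982), together with the interpolation error $n^{-2/q}$. The next result compares it with a trial that records $V$.

**Corollary 1.1 (Price of not measuring $V$).** *In the setting of Theorem 1, if the trial also records $V$, the minimax risk for $\tau^r$ has order $L^2\phi_n(\sigma/L,0)$. If $\sigma>0$ and $n\ge(1+Lr/\sigma)(L/\sigma)^q$, then*
$$R_n(\sigma,r)\asymp L^2\phi_{n'}(\sigma/L,0),\qquad n'=\frac{n}{1+Lr/\sigma}.$$

The divisor $1+Lr/\sigma$ has the order of $(1+L^2r^2/\sigma^2)^{1/2}$.

### 3.2 Error bound with an estimated OS model

Let $d_2$ be the 2-Wasserstein distance. Measure the error of the OS inputs by

$$\varepsilon^2=\max_a\mathbb E\big[\{\hat\mu_a^o(Z,V)-\mu_a^o(Z,V)\}^2\big]+L^2\,\mathbb E\,d_2^2\big(\hat P(\cdot\mid Z),P(V\in\cdot\mid Z)\big).$$

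**Theorem 2 (Risk of the layered estimator).** *Under the conditions of Theorem 1, the estimator of Section 2.2 satisfies*
$$\mathbb E\Delta_2^2(\hat\tau,\tau^r)\le C\big\{L^2\phi_n(\sigma/L,r)+\varepsilon^2\log^2(2n)\big\}.$$

Unlike $L^2r^2$, the quantity $\varepsilon^2$ is an estimation error. It is zero when the OS model is known, however unpredictable $V$ may be. That case gives the upper bound in Theorem 1.

### 3.3 When the full variance inflation is unavoidable

Call an estimator *affine* if it has the form $\alpha_0(x)+\sum_i\alpha_i(x)Y_i$, where the sum is over trial units. The coefficients may depend on the OS and on the recorded trial covariates and treatments. This class includes MR-OSCAR with ridge calibration steps and fixed tuning parameters, whatever the imputation model.

**Theorem 3 (Necessity of nonlinearity and of a noise restriction).** *Let $q\ge4$, $0\le\sigma\le L$ and $0\le r\le1$. Even with an unlimited OS, the worst-case risk is at least*
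$$cL^2\Big(\frac{\sigma^2/L^2+r^2}{n}\Big)^{2/(q+2)}$$
*in each of the following cases.*

*(a) Assumptions 1–4 hold and the estimator is affine.*

*(b) The estimator is arbitrary, Assumptions 1–3 hold, and Assumption 4 is weakened to $\mathbb E(\xi_a\mid X)=0$ and $\mathbb E(\xi_a^2\mid X)\le\sigma^2$. Here we require $\sigma>0$ and $n\ge r^{q+4}(L/\sigma)^{2q+4}$.*

For small noise, even the exponents differ. Take $q=4$, $\sigma=0$ and fixed $r>0$. The minimax risk has order $n^{-1/2}$ if $V$ is measured and $n^{-2/5}$ if it is not. No affine estimator improves on $n^{-1/3}$, and a bound containing $L^2r^2$ does not tend to zero.

## 4 Discussion

In the model studied here, Theorem 1 gives the best possible replacement for the imputation term of Pal et al. (2026). Independence of the noise is a substantive condition. It generally fails for binary outcomes, and the example behind Theorem 3(b) has a two-valued outcome.

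The lower bound is a worst case over covariate and noise laws. Particular laws, such as Gaussian ones, may allow better rates. Our estimator requires $L$, $\sigma$ and $r$, and we do not claim that it is computationally efficient or that its dependence on $\varepsilon$ is optimal. Theorem 3(a) does not cover LASSO or cross-validated calibration. The cases $q\le3$, and smoother shift classes, remain open.

## Supplementary Material: Proofs of Theorems

Throughout, $L=1$. We begin with two standard facts.

First, labels of cells in $\mathcal Q_t$ that share a face differ by at most $2t$. Hence there are at most $\exp(Ct^{-q})$ label vectors $(\delta[Q])_{Q\in\mathcal Q_t}$. It follows that $\mathcal D$ has a sup-norm $t$-net of size $\exp(Ct^{-q})$.

Second, let $\mathcal A$ be a finite class of $[0,1]$-valued functions. Let $D$ be the smallest nonnegative number such that $P_nu\le\frac54Pu+D$ and $Pu\le\frac54P_nu+D$ for all $u\in\mathcal A$. Then

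$$\mathbb ED\le5\log(1+2|\mathcal A|)/n. \tag{4}$$

Indeed, $e^{u/4}\le1+5u/16$ and $e^{-u/4}\le1-u/5$ on $[0,1]$. Each deviation $T$ of the form $P_nu-\frac54Pu$ or $Pu-\frac54P_nu$ therefore has $\mathbb Ee^{nT/5}\le1$. So $\mathbb Ee^{nD/5}\le1+2|\mathcal A|$, and Jensen's inequality gives (4).

### Proof of Theorem 2

It suffices to treat one arm. Write $x$ also for the random vector $X^r$. Let $\delta^*$ be the true shift and $\theta(x)=\mathbb E(Y\mid x)$.

Given $Z$, couple $V$ optimally with a draw from $\hat P(\cdot\mid Z)$, using independent randomization. Let $\tilde W$ be $W$ with $V$ replaced by this draw. By Assumptions 2–4,

$$Y=f_{\delta^*}(x,\tilde W)+\xi+\eta,\qquad \tilde W\mid x\sim K(x,\cdot),\qquad\mathbb E\eta^2\le8\varepsilon^2, \tag{5}$$

and $\xi$ is independent of $(x,\tilde W)$. Since $\mu^o+\delta^*$ is 2-Lipschitz in $v$, we also have

$$\mathbb E\operatorname{Var}(Y\mid x)\le4r^2+\sigma^2\le4\rho^2. \tag{6}$$

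The rest of the proof uses the outcome model only through (5) and (6).

**Step 1: The pilot leaves little mass exposed.** Let $\mathcal E=\sum_{t\in\mathcal T}t^2Pe^t_{\tilde\delta,\delta^*}$. We show that

$$\mathbb E\,\mathcal E\le C(\varepsilon^2+h^2b/\rho). \tag{7}$$

Fix $t\in\mathcal T$, so that $\sigma\le4t$, and put $p_t=\Pr(|\eta|>t)$. Suppose that $\tilde W$ lies in a cell exposed for $(\delta,\delta^*)$, that $|\xi|\le8t$ and that $|\eta|\le t$. Then (2) gives $I^t_{\delta,\delta^*}(x,Y)=1$. By independence and Chebyshev's inequality,

$$PI^t_{\delta,\delta^*}\ge\tfrac34Pe^t_{\delta,\delta^*}-p_t\qquad\text{for all }\delta. \tag{8}$$

Also by (2), $\nu_{\delta^*}(x,[y-u,y+u])\le(u+\kappa t)M^t_{\delta^*}(x,y)$ for all $u\ge0$. Take $u=(\kappa+10)t+|\xi|$ and average over $\xi$. This gives
$$\Pr\{|Y-y|\le(\kappa+9)t,\ |\eta|\le t\mid x\}\le(2\kappa+14)\,t\,M^t_{\delta^*}(x,y).$$
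Sum this over the locations $y=y_{\delta'}(x,Q)$ of the cells exposed for $(\delta^*,\delta')$. By the choice of $C_1$,

$$PI^t_{\delta^*,\delta'}\le\tfrac18Pe^t_{\delta^*,\delta'}+p_t\qquad\text{for all }\delta'. \tag{9}$$

The functions $I^t_{\delta,\delta'}$ and $e^t_{\delta,\delta'}$ depend on $(\delta,\delta')$ only through labels at scale $t$. Their deviation $D_t$ in (4) thus has $\mathbb ED_t\le Ct^{-q}/n$. From (9) and $(5/4)^2/8\le1/4$,
$$\Gamma(\delta^*)\le\sum_tt^2(2p_t+2D_t).$$
From (8), with $\delta'=\delta^*$ in the definition of $\Gamma$ and $3/5-5/16\ge1/4$,
$$\Gamma(\tilde\delta)\ge\mathcal E/4-\sum_tt^2(p_t+2D_t).$$
Since $\Gamma(\tilde\delta)\le\Gamma(\delta^*)$, we get $\mathcal E\le16\sum_tt^2(p_t+D_t)$. Finally, $\sum_tt^2p_t\le\frac43\mathbb E\eta^2$, and
$$\sum_{t\in\mathcal T}t^{2-q}/n\le Cb^{2-q}/n\le Cb^2h^{-q}/n=Ch^2b/\rho.$$
This proves (7).

In Steps 2–4 we condition on Stage 1 and fix a layer $s$. Put
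$$T_s(x)=\mathbb E\{\psi_s(x,Y)\mid x\},\qquad\zeta=\psi_s(x,Y)-T_s(x).$$

**Step 2: The layer has noise of size at most $3s$.** Every $y$ with $M(x,y)>1/s$ is the center of an interval whose length is less than $2s$ times its $\nu_{\tilde\delta}(x,\cdot)$-mass. The Hardy–Littlewood weak-type inequality bounds the Lebesgue measure of these $y$ by $6s$.

For $s<\bar s$, the range of $\psi_s(x,\cdot)$ therefore has length at most $6s$. For $s=\bar s$, we use (6) and the fact that $\psi_s(x,\cdot)$ is 1-Lipschitz. In both cases,

$$\mathbb E\zeta^2\le9s^2. \tag{10}$$

**Step 3: The class $\mathcal F_s$ approximates $T_s$.** Let $k=\lfloor\xi/b\rfloor$ and $g=\delta^*+\xi-kb$. Then $g\in\mathcal G$ and $\mathbb Ek^2\le(1+\sigma/b)^2\le4$. Hence $F^*=\mathbb E_\xi F_{k,g}$ belongs to $\mathcal F_s$.

Let $Q\in\Pi_k(x)$ be the cell containing $\tilde W$, and let $t$ be its side. Put
$$R=\psi_s\big(x,f_{\delta^*}(x,\tilde W)+\xi\big)-\psi_s\big(x,kb+y_g(x,Q)\big).$$
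Then $|T_s(x)-F^*(x)|\le\mathbb E(|\eta|+|R|\mid x)$. By (2), the two arguments of $\psi_s$ differ by at most $\kappa t$, so $|R|\le\kappa t$.

We claim that $R=0$ if $Q$ is $k$-heavy and is not exposed for $(\tilde\delta,\delta^*)$. For $t\in\mathcal T$ and any $y,y'$,

$$t\,M^t_{\tilde\delta}(x,y)\le\{(\kappa+5)t+|y-y'|\}\,M(x,y'). \tag{11}$$

To see this, fix $u\ge t$. By (2), the sum in the definition of $M^t_{\tilde\delta}$ is at most the $\nu_{\tilde\delta}$-mass of the interval with center $y'$ and radius $u+(\kappa+4)t+|y-y'|$. This radius is at least $b$, so the mass is at most the radius times $M(x,y')$. Multiplying by $t/u\le1$ gives (11).

If $R\ne0$, some $y'\in B_s(x)$ lies between the two arguments. Then $M(x,y')\le2/s$ and
$$|y'-y_{\delta^*}(x,Q)|\le2\kappa t+|\xi|\le(2\kappa+4)t+|k|b.$$
Since $Q$ is not exposed, (11) yields
$$K(x,Q)\le2C_1\{(3\kappa+9)t+|k|b\}/s\le C_2(t+|k|b)/s.$$
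This contradicts heaviness and proves the claim.

So $R$ vanishes unless $Q$ has side $t_s$ or is exposed. Jensen's inequality gives

$$P(T_s-F^*)^2\le C(\varepsilon^2+h_s^2+\mathcal E). \tag{12}$$

**Step 4: The class $\mathcal F_s$ is small.** We show that

$$\mathbb E\sup_{F\in\mathcal F_s}P_n\{\zeta(F-F^*)\}\le Ch_s^2. \tag{13}$$

Fix $k$ and let $Q_0$ be the unit cube. Call a cell $Q$ of side $t\in[t_s,\frac12]$ *active* at $x$ if none of its proper ancestors is $k$-heavy. An active cell lies in a non-heavy cell of side $\max(2t,\min\mathcal T)$, which bounds its mass. As the masses sum to one,

$$\sum_{Q\in\mathcal Q_t}K(x,Q)^2\,\mathbf 1\{Q\text{ active}\}\le C\{t+(1+|k|)b\}/s. \tag{14}$$

Write $\Psi_g(x,Q)=\psi_s(x,kb+y_g(x,Q))$, and let $Q^+$ be the parent of $Q$. Define
$$d_Q(x;g)=K(x,Q)\,\mathbf 1\{Q\text{ active}\}\,\{\Psi_g(x,Q)-\Psi_g(x,Q^+)\},\qquad H_Q=\sum_{Q'\subseteq Q}d_{Q'},$$
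where the sum is over dyadic cells of side at least $t_s$. Telescoping gives

$$F_{k,g}(x)=\Psi_g(x,Q_0)+\sum_{Q\in\mathcal Q_{1/2}}H_Q(x;g). \tag{15}$$

By (2), $|\Psi_g(x,Q)-\Psi_g(x,Q^+)|\le3\kappa t$. A cell with an active descendant is itself active. Summing over scales,
$$|H_Q(x;g)|\le6\kappa t\,K(x,Q)\,\mathbf 1\{Q\text{ active}\}.$$

Let $G(Q,\lambda,\lambda')$ be the maximum of $P_n\{\zeta H_Q(\cdot;g)\}$ over $g\in\mathcal G$ with $g[Q^+]=\lambda$ and $g[Q]=\lambda'$. Only attainable labels are considered. Put
$$G(Q,\lambda)=\max_{\lambda'}G(Q,\lambda,\lambda'),\qquad z(Q)=\max_\lambda\mathbb E\,G(Q,\lambda),$$
$$v_Q^2=\mathbb E\big[\zeta^2K(x,Q)^2\mathbf 1\{Q\text{ active}\}\big].$$

The Efron–Stein inequality bounds a variance by half the summed mean squared changes under resampling of one observation (Boucheron et al., 2013, Theorem 3.1). With the envelope for $H_Q$, it shows that both $G(Q,\lambda,\lambda')$ and $G(Q,\lambda)$ have variance at most $Ct^2v_Q^2/n$.

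The function $d_Q$ is determined by $(\lambda,\lambda')$, and $\mathbb E(\zeta\mid x)=0$. Maximizing separately over the children $Q'$ of $Q$ therefore gives $\mathbb E\,G(Q,\lambda,\lambda')\le\sum_{Q'}z(Q')$, where the sum is empty at side $t_s$. Given $\lambda$, there are at most $C$ values of $\lambda'$. The elementary inequality
$$\mathbb E\max_jG_j\le\max_j\mathbb EG_j+\Big(\sum_j\operatorname{Var}G_j\Big)^{1/2}$$
now yields the recursion
$$z(Q)\le\sum_{Q'}z(Q')+Ctv_Q/\sqrt n .$$

Let $\Xi_k$ be the positive part of $\max_gP_n\{\zeta\sum_{Q\in\mathcal Q_{1/2}}H_Q\}$. Apply the elementary inequality once more, to zero and the at most nine values of $G(Q,\lambda)$ for each $Q\in\mathcal Q_{1/2}$. Then unroll the recursion. By Cauchy–Schwarz, (10) and (14),

$$\mathbb E\,\Xi_k\le\frac C{\sqrt n}\sum_{t\ge t_s}t\sum_{Q\in\mathcal Q_t}v_Q\le C\sum_{t\ge t_s}t^{1-q/2}\sqrt{\frac{s\{t+(1+|k|)b\}}n}\le C\sqrt{1+|k|}\;h_s^2 .$$

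The last sum is geometric because $q\ge4$. We also used $t_s\le b$ and $t_s\asymp h_s$.

It remains to treat the first term of (15) and the mixing over $k$. Put $\beta(x)=\psi_s(x,m(x,w_{Q_0}))$ and
$$\Xi'_k=\max_g\big|P_n[\zeta\{\Psi_g(\cdot,Q_0)-\beta\}]\big|.$$
This maximum involves at most nine functions, each bounded by $|k|b+4$. Since $b\le3$ and $s\le8$, we have $\mathbb E\,\Xi_k'^2\le C(1+k^2)/n$. Every admissible mixing measure has $\int(1+k^2)d\pi\le5$, so

$$\sup_{F\in\mathcal F_s}P_n\{\zeta(F-\beta)\}\le5\sum_k\frac{\Xi_k}{1+k^2}+5\Big\{\sum_k\frac{\Xi_k'^2}{(1+k^2)^2}\Big\}^{1/2}.$$

The right side has expectation at most $C(h_s^2+n^{-1/2})$, and $n^{-1/2}\le n^{-2/q}\le h_s^2$. Since $P_n\{\zeta(F^*-\beta)\}$ has mean zero, (13) follows.

**Step 5: Summing the layers.** By the definition of $\hat F_s$,
$$P_n(\hat F_s-T_s)^2\le P_n(F^*-T_s)^2+2P_n\{\zeta(\hat F_s-F^*)\}+h_s^2.$$
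Taking expectations over both halves and using (7), (12) and (13),
$$\mathbb EP_n(\hat F_s-T_s)^2\le C(h_s^2+\varepsilon^2+h^2b/\rho).$$

By (3), $\sum_sT_s=\theta$. The $h_s$ form a geometric sequence, so $\sum_sh_s\le Ch$. The number of layers is $\ell\le2+\log_2(\rho/b)$. It satisfies $\ell^2b/\rho\le C$, and also $\ell\le C\log(2n)$ because $\rho/b\le1+n^{1/q}$. Minkowski's inequality gives

$$\mathbb EP_n\Big(\sum_s\hat F_s-\theta\Big)^2\le C\{h^2+\varepsilon^2\log^2(2n)\}. \tag{16}$$

**Step 6: From empirical to population risk.** By (5), $P(\theta-Kf_{\delta^*})^2\le8\varepsilon^2$. By the definition of $\hat\delta$ and the triangle inequality, the bound (16) also holds for $\mathbb EP_n\hat u^2$, where $\hat u=Kf_{\hat\delta}-Kf_{\delta^*}$.

Consider all functions $u=Kf_\delta-Kf_{\delta^*}$ with $\delta\in\mathcal D$. They are bounded by 2. For dyadic $t\in[n^{-1/q},1]$, each is within $t$ in sup norm of a member $u_t$ of a fixed set of size $\exp(Ct^{-q})$. Applying (4) to the indicators of $\{|u_t|>2t\}$ gives, simultaneously for all $u$,
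$$P(|u|>3t)\le\tfrac54P_n(|u|>t)+D'_t,\qquad\mathbb ED_t'\le Ct^{-q}/n.$$
Pointwise,
$$u^2\le Cn^{-2/q}+C\sum_tt^2\mathbf 1\{|u|>3t\},\qquad\sum_tt^2\mathbf 1\{|u|>t\}\le\tfrac43u^2.$$
Since $\sum_tt^{2-q}/n\le Cn^{-2/q}\le Ch^2$, we obtain $\mathbb EP\hat u^2\le C\,\mathbb EP_n\hat u^2+Ch^2$. Combining this with (16) and the bound on $\theta-Kf_{\delta^*}$ proves the theorem. $\square$

### Proof of Theorem 1

The upper bound is Theorem 2 with $\varepsilon=0$. We prove the lower bound.

**Step 1: A common construction.** Let $e_1$ be the direction of the first coordinate of $V$. Given $t$, we will choose disjoint open sets $O_1,\dots,O_N\subset[0,1]^q$. Each is a box, or a union of translates of a box along $e_1$, with side $t$ in every other direction. Let $w_i$ be the center of the first box of $O_i$.

Let $X^r$ be uniform on points $x_1,\dots,x_N$ with distinct $Z$-components. Any coordinate of $x_i$ that belongs to $W$ is chosen within $t/4$ of the corresponding coordinate of $w_i$. Given $X^r=x_i$, let $V$ be the $V$-part of $w_i$ plus $\Theta e_1$, where $\Theta$ is independent of $X^r$ and $|\Theta|\le r$. Since $U$ is a function of $Z$, Assumption 2 holds when the OS has the same law of $(Z,V)$.

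Let $\mu_1^o(z_i,v)$ be $v_1$ minus the $e_1$-coordinate of $w_i$, so that $\mu^o_1(Z,V)=\Theta$. Set all control outcomes to zero, and fix any OS distribution with these regressions. For $\omega\in\{0,1\}^N$, let
$$\delta_1(w)=\min\Big\{t/4,\ \operatorname{dist}\Big(w,\mathbb R^q\setminus\bigcup_{i:\omega_i=1}O_i\Big)\Big\}.$$
This function is in $\mathcal D$. In each case below, $W$ lies in $O_i$ at distance at least $t/4$ from its boundary. Hence, given $X^r=x_i$,
$$Y(1)=\Theta+\xi+t\omega_i/4.$$
The OS distribution, the covariate law and the noise law do not depend on $\omega$.

Let $H^2\in[0,2]$ be the squared Hellinger distance between the two possible laws of $Y(1)$ given $x_i$. Changing one bit of $\omega$ changes the law of the data by squared Hellinger distance at most $2nH^2/N$. If this is at most 1, Assouad's lemma shows that every estimator of $\omega$ has worst-case expected Hamming error at least $(1-\sqrt3/2)N/2$ (Tsybakov, 2009, Theorem 2.12). Rounding each $\hat\tau(x_i)$ to the nearer of its two possible values gives

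$$2nH^2\le N\quad\Longrightarrow\quad\max_\omega\mathbb E\Delta_2^2(\hat\tau,\tau^r)\ge ct^2. \tag{17}$$

**Step 2: A lattice variable hidden by noise.** Let $\chi$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. For an integer $J\ge1$, let $B\in\{0,\dots,J-1\}$ be independent of $\chi$, with probabilities $p_j\propto\min(j+1,J-j)^2$. Put $p_{-1}=p_J=0$.

On $[j,j+1]$, the density of $B+\chi$ is $f(u)=p_j\cos^2\alpha+p_{j+1}\sin^2\alpha$, where $\alpha=\pi(u-j)/2$. Since $f\ge(p_j+p_{j+1})\sin^2\alpha\cos^2\alpha$,
$$\frac{f'^2}f\le\frac{\pi^2(p_{j+1}-p_j)^2}{p_j+p_{j+1}}\le2\pi^2\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)^2\le CJ^{-3}.$$
The Fisher information for location is thus at most $CJ^{-2}$. As $\sqrt f$ is absolutely continuous, the laws of $a(B+\chi)$ and $a(B+\chi)+t/4$ satisfy

$$H^2\le Ct^2/(aJ)^2\qquad\text{for every }a>0. \tag{18}$$

**Step 3: Three regimes.** Take $t=\gamma h$ for a small constant $\gamma\le1/8$.

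*Case $\sigma\ge h$.* Here $nh^{q+2}\le4\sigma(\sigma+r)$. Let $a\in[\sigma/8,\sigma/4]$ be a multiple of $t$, and let $J=1+\lfloor r/(2a)\rfloor$. Then $(\sigma+r)/10\le aJ\le1$.

Let each $O_i$ consist of $J$ cubes of side $t$, spaced $a$ apart along $e_1$. We can pack
$$N=\lfloor1/(aJ)\rfloor\,(a/t)\,\lfloor1/t\rfloor^{q-1}\ge ct^{-q}/J$$
such sets. Take $\Theta=aB\le r/2$ and $\xi=a\chi$, which has variance at most $\sigma^2$. By (18),
$$nH^2/N\le Cnt^{q+2}/(a^2J)\le C\gamma^{q+2}.$$

*Case $\sigma<h\le r$.* Here $nh^{q+1}\le6r$. Let each $O_i$ be one box of length $r$ along $e_1$, so that $N\ge ct^{1-q}/r$. Take $\Theta=r\chi/4$ and $\xi=0$. By (18) with $J=1$,
$$nH^2/N\le Cnt^{q+1}/r\le C\gamma^{q+1}.$$

*Case $\max(\sigma,r)<h$.* Here $nh^q\le6$. Let each $O_i$ be one cube, and take $\Theta=\xi=0$. Then $nH^2/N\le Cnt^q\le C\gamma^q$.

For small enough $\gamma$, (17) applies in every case. Thus $R_n(\sigma,r)\ge ch^2\asymp\phi_n(\sigma,r)$. $\square$

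### Proof of Corollary 1.1

Suppose that $V$ is recorded. Run the estimator with $x=X$, with $K(x,\cdot)$ the point mass at $W$, and with $r=0$ in (1). Then (5) and (6) hold with $\varepsilon=r=0$. So $\mu_a^o+\delta_a$ is estimated with squared $L_2(P_X)$ risk at most $C\phi_n(\sigma,0)$. Averaging over the known law of $V$ given $Z$ does not increase this risk.

For the lower bound, use the constructions of Theorem 1 with $r=0$. They satisfy Assumption 2 for every $r$. In them $V$ is a known function of $Z$, so recording it adds no information.

Finally, if $n\ge(\sigma+r)/\sigma^{q+1}$, the first term is the largest in both $\phi_n(\sigma,r)$ and $\phi_{n'}(\sigma,0)$. These two first terms are equal. $\square$

### Proof of Theorem 3

In both parts, Theorem 1 already gives the lower bound $c\{(\sigma^2/n)^{2/(q+2)}+n^{-2/q}\}$. It remains to prove the bound $ch_1^2$, where $h_1=(r^2/n)^{1/(q+2)}$. If $r\le n^{-1/q}$, then $h_1\le n^{-1/q}$ and we are done. Otherwise $h_1\le r$.

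Put $t=\gamma h_1$ with $\gamma\le1/8$, and let $a\in[r/4,r/2]$ be a multiple of $t$. Use the common construction, with each $O_i$ a pair of cubes spaced $a$ apart. Then $N\ge ct^{-q}$. Let $\Theta$ be uniform on $\{0,a\}$.

*(a)* Take $\xi=0$. Given the recorded covariates and treatments, the outcomes are independent. The risk of an affine estimator therefore depends only on their conditional means and variances. It is unchanged if we replace $\Theta$ in the outcomes by a Gaussian variable with mean $a/2$ and variance $a^2/4$. In that experiment, $H^2\le Ct^2/a^2$.

*(b)* Define $\delta_1$ using only the first cube of each pair. The conditional mean of $Y(1)$ given $X$ is then $t\omega_i/4$ if $\Theta=0$, and $a$ if $\Theta=a$.

If $\Theta=a$, set $Y(1)=a$. If $\Theta=0$, set $Y(1)=a$ with probability $t\omega_i/(4a)$, and $Y(1)=0$ otherwise. The noise has conditional mean zero. Its conditional variance is at most $at/4\le rh_1$, and $rh_1\le\sigma^2$ by the condition on $n$. Given $x_i$, the variable $Y(1)/a$ is Bernoulli with mean $1/2+t\omega_i/(8a)$. Hence again $H^2\le Ct^2/a^2$.

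In both cases $nH^2/N\le Cnt^{q+2}/r^2=C\gamma^{q+2}$. The two possible values of $\tau^r(x_i)$ differ by at least $t/8$. For small $\gamma$, the argument for (17) gives risk at least $ct^2$, as required. $\square$
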